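# Solving Dec-POMDPs as Continuous-State MDPs of Minimal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-horizon decentralized partially observable Markov decision process (Dec-POMDP) can be recast as a deterministic MDP with linear dynamics, linear rewards, and a piecewise-linear and convex value function. For $n$ agents with $|Z|$ observations each and horizon $T$, known reformulations need on the order of $|Z|^{nT}$ coordinates per state in the worst case. We prove that exponentially fewer coordinates suffice for every Dec-POMDP, with no loss of value or convexity. The main tool is a *predictive occupancy state*, which describes some agents by their past observations and the others by their future behavior. We also determine the best possible exponent, for all numbers of agents, actions and observations, over all orders in which policy trees can be built from the root down. With as many actions as observations, the dimension falls from $|Z|^{nT}$ to $|Z|^{2nT/3}$, and the constant $2/3$ is optimal.

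## 1. Introduction

Teams of robots, sensors and routers must pursue a shared goal while each member sees only its own noisy signals. The Dec-POMDP is the standard model of such problems. Solving it over a finite horizon is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002).

Dibangoye, Amato, Buffet, and Charpillet (2016, Theorems 2 and 3) showed that a central planner can nevertheless treat a Dec-POMDP as a single-agent problem. Its state is the *occupancy state*, a distribution over hidden states and joint histories. Dynamics and rewards are linear in this state, so the optimal value function is piecewise linear and convex, and POMDP methods apply. Oliehoek (2013) and Oliehoek and Amato (2014) use observation histories alone. Peralez, Delage, Castellini, Cunha, and Dibangoye (2025) let the planner choose one agent's decision rule at a time.

In all these reformulations, states and value vectors have at least one coordinate per joint observation history. They also share a design choice: the planner finishes a time step for all agents before starting the next. Offline planning does not require this.

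This article drops that choice and finds the resulting optimal dimension. Suppose each agent has $2^\alpha$ actions and $2^\omega$ observations, and put

$$\rho=(\alpha+\omega)\min\Big\{\frac{n\omega}{\alpha+2\omega},\ \mu_n\Big\},\qquad \mu_2=\frac{\alpha+\omega}{2\alpha+\omega},\qquad \mu_n=\lfloor n/2\rfloor\ \ (n\ge3). \tag{1}$$

This is always smaller than the previous exponent $n\omega$. We show that every Dec-POMDP with state set $S$ has an exact reformulation of dimension $O(|S|T2^{\rho T})$, with linear dynamics and a piecewise-linear and convex value function (Theorem 2). We then show that no top-down planning order achieves a smaller exponent, and that no linear statistic for step-by-step planning achieves an exponent below $n\omega$ (Theorem 3). These lower bounds need no complexity assumption.

## 2. Background on Dec-POMDPs

This section fixes the model and the class of reformulations that we study.

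### 2.1 Problem Definition and Notations

**Definition 1.** *A **Dec-POMDP** has $n\ge2$ agents, a finite state set $S$, and finite private action and observation sets $A$ and $Z$, each of size at least two. In state $s$, joint action $a\in A^n$ earns reward $r^a(s)$. It leads to state $s'$ and joint observation $z\in Z^n$ with probability $p^{a,z}(s,s')$. The process starts from a distribution $b_0$ and lasts $T$ steps.*

Agents with smaller sets can be padded with duplicate actions and impossible observations. Logarithms are in base 2. We write

$$Y=A\times Z,\qquad \alpha=\log|A|,\qquad \omega=\log|Z|,\qquad \eta=\alpha+\omega,\qquad \kappa=\frac{\omega\eta}{\alpha+2\omega}.$$

Thus $\rho=\min\{n\kappa,\eta\mu_n\}$. The first term is the minimum when $\alpha\ge\omega$, and also when $n\ge4$ is even. For $n=2$ it is the minimum only when $\alpha\ge\omega$. Constants in $O(\cdot)$ may depend on $n$, $|A|$ and $|Z|$.

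### 2.2 Policies and Their Values

A *node* of agent $i$ is an observation history $v\in Z^\tau$ of *depth* $\tau<T$. Nodes of depth $T-1$ are *leaves*. A private policy $\pi^i$ assigns an action to each node. The goal is a joint policy $\pi=(\pi^1,\dots,\pi^n)$ that maximizes the expected total reward $V(\pi)$.

We use the sequence form (Koller, Megiddo, & von Stengel, 1994; Aras & Dutech, 2010). For a word $y^i=(a^i_\tau,z^i_\tau)_{\tau=1}^T\in Y^T$, let

$$[\pi^i](y^i)=\prod_{\tau=1}^T\mathbf 1\{\pi^i(z^i_1\cdots z^i_{\tau-1})=a^i_\tau\}.$$

We call each $a^i_\tau$ and each $z^i_\tau$ a *letter*. Write $y_\tau=(a_\tau,z_\tau)$ for the letters of all agents at step $\tau$. Define matrices indexed by $S\cup\{*\}$:

$$M(a,z)=\begin{pmatrix}p^{a,z}&|Z|^{-n}r^a\\0&|Z|^{-n}\end{pmatrix}.$$

Set $b_0(*)=0$, and let $e_*$ be the unit column vector at $*$. Then

$$V(\pi)=\sum_{y^1,\dots,y^n\in Y^T} b_0M(y_1)\cdots M(y_T)e_*\ \prod_{i=1}^n[\pi^i](y^i). \tag{2}$$

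Indeed, the terms that enter $*$ at step $\tau$ add up to the expected reward of step $\tau$. The factors $|Z|^{-n}$ cancel the sums over $z_\tau,\dots,z_T$.

### 2.3 Linear Reformulations

An *order* lists each of the $K$ nodes of the $n$ agents once. It is *top-down* if every node follows its parent, and *breadth-first* if depths never decrease. At stage $k$ the planner chooses the action $u_k\in A$ of the $k$-th node, as in small-step search (Koops, Jansen, Junges, & Simão, 2023). Plans $(u_1,\dots,u_K)$ are exactly the joint policies, so execution remains decentralized.

**Definition 2.** *A **linear reformulation** along an order consists of a row vector $\sigma_0$, matrices $P_k^u$ and vectors $R_k^u$ such that every joint policy satisfies*

$$V(\pi)=\sum_{k=1}^K\langle\sigma_{k-1},R_k^{u_k}\rangle,\qquad\text{where }\sigma_k=\sigma_{k-1}P_k^{u_k}. \tag{3}$$

*Its **dimension** is the largest length of a vector $\sigma_k$. It is **stochastic** if $\sigma_0$ is a distribution and every $P_k^u$ is a stochastic matrix.*

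This is a deterministic MDP with continuous state $\sigma_k$. Consecutive stages can be merged into one without increasing the dimension.

The *cut* after stage $k$ separates *decided* from *undecided* nodes. Its *value matrix* $H_k$ has one row per assignment to the decided nodes and one column per assignment to the others. Its entries are the values $V(\pi)$. The next lemma is the rank characterization of Nisan (1991), adapted to our setting.

**Lemma 1.** *Fix an order. A linear reformulation of dimension $d$ forces $\operatorname{rank}H_k\le d+1$ at every cut. Conversely, there is a linear reformulation of dimension $\max_k\operatorname{rank}H_k$.*

*Proof.* By (3), an entry of $H_k$ is the reward collected so far plus $\langle\sigma_k,\beta\rangle$, where $\beta$ depends only on the column. This gives the first claim.

For the second, let $\sigma_k$ be the current row of $H_k$, written in a basis of the row space. Restricting a row to the columns with $u_{k+1}=u$ is a linear map onto the corresponding row of $H_{k+1}$. Take this map as $P_{k+1}^u$, and pay the whole value at the last stage. □

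### 2.4 Limitations of Current Methods

The reformulations cited in Section 1 follow a breadth-first order, with stages merged into decision rules. The occupancy state of Dibangoye et al. (2016) has $|S||Y|^{n(T-1)}$ coordinates at the last decision step. Storing only reachable histories, or only observation histories, lowers this to $|S||Z|^{n(T-1)}$. Clustering equivalent histories helps further in structured domains (Oliehoek, Spaan, Amato, & Whiteson, 2013; Dibangoye et al., 2016), but it guarantees no reduction in general.

## 3. Solving Dec-POMDPs as Predictive Occupancy-State MDPs

Section 3.1 introduces our statistic, and Section 3.2 proves that it attains the exponent $n\kappa$. Section 3.3 treats the other term in (1). Section 3.4 combines the two.

### 3.1 Predictive Occupancy States

Split the horizon as $T=t+h$. After planning the first $t$ steps, the planner holds the distribution $\xi_t(s,\theta^1,\dots,\theta^n)$ of the hidden state and the observation histories $\theta^i\in Z^t$.

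Suppose it now fixes the entire remaining policy of agent 1. That agent's history then matters only through its behavior in the last $h$ steps. This behavior can be described with $|Y|^h$ coordinates, which replace the $|Z|^t$ histories. Write $\pi^i_\theta$ for the $h$-step subtree of $\pi^i$ rooted at $\theta$.

**Definition 3.** *For $0\le j\le n$, the **predictive occupancy state** after $j$ agents is the distribution*

$$\xi_{t,j}(s,y^1,\dots,y^j,\theta^{j+1},\dots,\theta^n)=\sum_{\theta^1,\dots,\theta^j}\xi_t(s,\theta^1,\dots,\theta^n)\prod_{i\le j}\frac{[\pi^i_{\theta^i}](y^i)}{|Z|^h},\qquad y^i\in Y^h.$$

Each finished agent is thus represented by its response to a uniformly random sequence of test observations. Describing behavior through tests is the idea of predictive state representations (Littman, Sutton, & Singh, 2001). Boularias and Chaib-draa (2008) use such sequences to compress sets of Dec-POMDP policies.

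**Example 1** (Multi-agent tiger). *In this problem $|A|=3$ and $|Z|=2$ (Nair, Tambe, Yokoo, Pynadath, & Marsella, 2003). At horizon 11, the last occupancy state indexes each agent by 1024 observation histories. With $t=8$ and $h=3$, the states $\xi_{t,j}$ index each agent by 256 histories or by 216 words.*

### 3.2 Markov Property and Sufficiency

We now show that the dimension stays small after every single choice of an action.

**Theorem 1.** *Every Dec-POMDP has a stochastic linear reformulation, along a top-down order, of dimension at most $|S||Y|^n2^{n\kappa T}$.*

*Proof.* We describe a controlled Markov chain on tuples $(s,x^1,\dots,x^n)$, where $x^i$ is the *register* of agent $i$. The vector $\sigma_k$ is the distribution of this chain.

*First phase.* Decide the nodes of depth less than $t$ breadth-first. At the start of depth $\tau$, register $x^i$ holds the observation history of agent $i$. Assigning $u$ to node $v$ of agent $i$ changes the register value $v$ into $(v,u)$ and leaves other values unchanged.

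Once the last node of this depth is assigned, every register has the form $(v^i,a^i)$. As part of that stage, collect $r^a(s)$, draw $(s',z)$ with probability $p^{a,z}(s,s')$, and move to $(s',v^1z^1,\dots,v^nz^n)$. This phase collects the expected reward of the first $t$ steps and ends in distribution $\xi_t$.

*Second phase.* Take the agents in turn. For agent $i$, take the histories $\theta\in Z^t$ in turn and decide the subtree at $\theta$ top-down. When this subtree is started, rename the register value $\theta$ as the empty word over $Y$. When $u$ is assigned to node $\theta v$, extend any register word whose observation letters spell exactly $v$ by $(u,z)$, with $z$ uniform in $Z$. Nothing else changes.

When the subtree is complete, a register that held $\theta$ holds $y\in Y^h$ with probability $|Z|^{-h}[\pi^i_\theta](y)$. Words of length $h$ are never changed, so different subtrees do not interfere. The distribution after $j$ agents is therefore $\xi_{t,j}$.

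After the last transition, collect $|Z|^{nh}\,(M(y_1)\cdots M(y_h)e_*)(s)$. The expectation of this reward is

$$\sum_{s,\theta}\xi_t(s,\theta)\sum_{y}(M(y_1)\cdots M(y_h)e_*)(s)\prod_i[\pi^i_{\theta^i}](y^i).$$

By (2) at horizon $h$, this is the expected reward of the last $h$ steps. Hence (3) holds.

*Dimension.* At any stage, a register takes at most $\max\{|A||Z|^{t-1},\,|Z|^t+2|Y|^h\}$ values. Choose $h=\lfloor\omega T/(\alpha+2\omega)\rfloor$. Then $|Y|^h\le2^{\kappa T}$ and $|Z|^{t-1}\le2^{\kappa T}$. Since $|Z|+2\le|Y|$, each register takes at most $|Y|2^{\kappa T}$ values. □

The chain is a time-dependent POMDP with a single observation, so POMDP solvers apply to it. Its stages can also be merged into $t$ decision-rule stages followed by $n$ stages that each finish one agent.

### 3.3 Agents with Few Actions

When observations outnumber actions, other orders can do better.

**Lemma 2.** *Every Dec-POMDP has a top-down order whose value matrices all have rank $O(|S|T2^{\eta\mu_nT})$.*

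*Proof.* Fix a cut and a step $e\in\{0,\dots,T\}$. Split the matrix product in (2) after step $e$, as a sum over $S\cup\{*\}$ of a head times a tail. Group the head with the indicators of decided nodes, and the tail with the indicators of undecided nodes. Call a letter *shared* if both groups depend on it. Every other letter can be summed out inside its group. So the rank is at most $|S|+1$ times the number of joint values of the shared letters.

Suppose agent $j$ is being decided depth-first. Its *frontier* consists of its undecided nodes that have no undecided proper ancestor. There are at most $T|Z|$ of them. Partition the sum (2) by the observation sequence of agent $j$:

- For each frontier node, take the sequences through it, and let $e$ be its depth.
- Take the sequences whose nodes are all decided, and let $e=T$.

In each part, no letter of agent $j$ is shared, apart from observations that are constant on that part. We bound the rank of each part separately and add the $O(T)$ bounds.

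*Case $n\ge3$.* Let $k=\lfloor n/2\rfloor$. Decide the agents one after another, each depth-first, and consider a cut during agent $j$.

If $j\le k$, use $e=0$ on the whole sum, so that only letters of agents $1,\dots,j$ are shared. If $j>n-k$, use $e=T$, so that only letters of agents $j,\dots,n$ are shared. Either way there are at most $|Y|^{kT}$ values.

Otherwise $n=2k+1$ and $j=k+1$, and we use the partition. In each part, the $k$ earlier agents share only letters after step $e$. The $k$ later agents share only letters up to step $e$. Again there are at most $|Y|^{kT}$ values.

*Case $n=2$.* Let $t=\lceil\mu_2T\rceil$. Decide the nodes of agent 2 of depth less than $t$, then all of agent 1 depth-first, then the rest of agent 2.

In the first segment, $e=0$ gives at most $|Y|^t$ values. In the third, $e=T$ leaves only the observations and the last $T-t$ actions of agent 2 shared. This gives at most $|Z|^T|A|^{T-t}$ values.

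In the second segment we use the partition. If $e<t$, no letter after step $t$ is shared, which gives at most $|Y|^t$ values. If $e\ge t$, the first $t$ actions of agent 2 are not shared, which gives at most $|Z|^T|A|^{T-t}$. Both counts are $O(2^{\eta\mu_2T})$, because $\omega+\alpha(1-\mu_2)=\eta\mu_2$. □

### 3.4 Piecewise-Linearity and Convexity Property

We can now state our first main result.

**Theorem 2.** *Every Dec-POMDP has a linear reformulation, along a top-down order, of dimension $O(|S|T2^{\rho T})$. Its optimal plans are exactly the optimal joint policies. At each stage $k$, its optimal value function is*

$$V_k^*(\sigma)=\max_{\beta\in\Lambda_k}\langle\sigma,\beta\rangle$$

*for a finite set $\Lambda_k$ of vectors of length $O(|S|T2^{\rho T})$.*

*Proof.* Use Theorem 1 if $\rho=n\kappa$, and Lemmas 1 and 2 otherwise. Equation (3) identifies the optimal plans.

Convexity follows by the usual backward induction (Smallwood & Sondik, 1973; Dibangoye et al., 2016). Bellman's equation reads $V^*_{k-1}(\sigma)=\max_u\{\langle\sigma,R_k^u\rangle+V_k^*(\sigma P_k^u)\}$. So we may take $\Lambda_K=\{0\}$ and $\Lambda_{k-1}=\{R_k^u+P_k^u\beta: u\in A,\ \beta\in\Lambda_k\}$. □

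## 4. Optimality of the Dimension

Our second main result shows that the exponent $\rho$ is optimal and that leaving the breadth-first order was necessary.

**Theorem 3.** *Fix $n$, $A$, $Z$ and $\delta>0$. There is a Dec-POMDP with rewards $\pm1$, independent of the horizon, such that for infinitely many horizons $T$:*

*(a) every linear reformulation along a top-down order has dimension at least $2^{(\rho-\delta)T}$;*

*(b) every linear reformulation along a breadth-first order, even with stages merged into decision rules, has dimension at least $2^{(n\omega-\delta)T}$.*

*Suppose also that $|A|=|Z|$, and that either $n=2$ or $|Z|$ is a prime power at least $2n$. Then both bounds hold even if (3) is required only up to an additive error of $1/2$.*

An order may treat different branches of a tree very differently. We therefore build a problem whose value matrices keep a large rank on any fairly dense sets of branches.

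### 4.1 A Family of Hard Problems

Fix distinct actions $0,1\in A$, an observation $0\in Z$, and an integer $L\ge1$. Let $\chi(1)=1$, and let $\chi(u)=-1$ for $u\ne1$. Time is divided into *blocks*, each made of one *marker step* followed by $L$ *data steps*.

At a marker step, every agent observes 0. At a data step, the joint observation is produced by one of two kernels.

- The *uniform kernel* draws $z$ uniformly from $Z^n$. For this kernel, set $c=n\eta$.
- The *coded kernel*, used for the last claim of Theorem 3, is deterministic. For $n=2$, each agent observes the other's action. Otherwise $(a,z)$ ranges over a Reed–Solomon code of length $2n$ and dimension $n$, so any $n$ of its letters are independent and uniform when $a$ is uniform. For this kernel, set $c=n\omega$.

In both cases $c\ge\max\{n\omega,n\eta/2\}$.

Let $X\subseteq(Y^n)^L$ be the set of possible data letters of a block, and let $g:X\to\{\pm1\}$. The state stores a sign, initially 1, together with the current partial block and the last joint observation. When a block ends with marker action $a$ and data $x$, the sign is multiplied by $g(x)\prod_i\chi(a^i)$. At every step, joint action $a$ earns the current sign times $\prod_i\chi(a^i)$.

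Under the uniform distribution on $X$, the observation letters are independent and uniform. Now split the agents into three groups of sizes $f$, $q$ and $n-f-q$. For either kernel:

- **(F1)** The letters of the first two groups are uniform on a set of size $2^{L\min\{c,\ \eta(f+q)\}}$.
- **(F2)** The observations of the second group, together with all letters of the third, are uniform on a set of size $2^{L\min\{c,\ \omega q+\eta(n-f-q)\}}$.

Accordingly, define

$$\varphi(f,q)=\min\{c,\ \eta(f+q),\ \omega q+\eta(n-f-q)\}.$$

It remains to choose $g$. A *slice* is a matrix obtained by fixing some of the $2nL$ data letters and dividing the others into row and column indices. Its entries are $g(x)$ for $x\in X$, and 0 elsewhere. Write $\|\cdot\|$ for the spectral norm.

**Lemma 3.** *Let $D=2\ln(4(3|Y|)^{2nL})=O(L)$. There is a function $g$ such that every slice $G$ satisfies $\|G\|^2\le D\Delta(G)$. Here $\Delta(G)$ is the largest number of nonzero entries in a row or column of $G$.*

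*Proof.* Choose the values of $g$ as independent uniform signs. Tropp (2012, Theorem 1.5) shows that, for fixed $d_1\times d_2$ matrices $B_k$ and independent uniform signs $\epsilon_k$,

$$\Pr\Big\{\Big\|\sum_k\epsilon_kB_k\Big\|\ge\lambda\Big\}\le(d_1+d_2)\exp(-\lambda^2/2v),$$

where $v=\max\{\|\sum_kB_kB_k^\top\|,\|\sum_kB_k^\top B_k\|\}$. For a nonzero slice, the $B_k$ are matrix units and $v=\Delta(G)$. So each slice fails with probability at most $2|Y|^{nL}\exp(-D/2)$. There are at most $3^{2nL}|Y|^{nL}$ slices, and the total failure probability is at most $1/2$. □

### 4.2 The Rank at a Cut

Fix this $g$ and let $T=m(L+1)+1$. A *marker node* is a node whose depth is a multiple of $L+1$. A leaf is *live* if its observations at marker steps are all 0.

The path to a live leaf contains $m+1$ marker nodes, the last being the leaf itself. At a cut of a top-down order, the *type* of the leaf is the number of these nodes that are decided. A leaf has type $m+1$ exactly when it is decided.

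**Lemma 4.** *Fix a cut of a top-down order, with value matrix $H$, and fix types $k_1,\dots,k_n$. Let $E^i$ be the set of live leaves of agent $i$ of type $k_i$. Let $\gamma>0$ be the product of the densities of the sets $E^i$ among live leaves. Put $f=|\{i:k_i=m+1\}|$ and $q_l=|\{i:l<k_i\le m\}|$. Then*

$$\log\operatorname{rank}H\ \ge\ L\sum_{l=1}^m\varphi(f,q_l)-m\log D-n^2\eta L+\log\gamma. \tag{4}$$

*For the coded kernel, every matrix within $1/2$ of $H$ in each entry satisfies (4) with $\log(\gamma/(2T+1)^2)$ added on the right.*

The proof is in Appendix A.

### 4.3 Choosing the Cut

*Proof of Theorem 3.* Fix a top-down order. The numbers $f\in\{0,\dots,n-1\}$ and $\lambda\in[0,1]$ will be chosen below.

Call an agent *half-done* once at least half of its live leaves are decided. Cut just after the $(f+1)$-th agent becomes half-done, and call this agent $j$. At least a third of its live leaves are still undecided, and the same holds for the $n'=n-f-1$ agents that are not half-done. So each of these $n'+1$ agents has a type at most $m$ of density at least $1/(3m+3)$. Fix such types, and give type $m+1$ to the $f$ earlier agents.

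We apply Lemma 4 twice at this cut: once with these types, and once with the type of $j$ changed to $m+1$. Both times, $\gamma\ge(3m+3)^{-n}$.

For a block $l$, let $w\in[0,n']$ count the agents that are not half-done and have $k_i>l$. In the first application, $q_l$ is $w$ or $w+1$, so the term of block $l$ is at least

$$B(w)=\min\{c,\ \eta(f+w),\ \omega(w+1)+\eta(n'-w)\}.$$

In the second application, that term equals

$$B'(w)=\min\{c,\ \eta(f+1+w),\ \omega w+\eta(n'-w)\}.$$

We claim that $f$ and $\lambda$ can be chosen so that

$$\lambda B(w)+(1-\lambda)B'(w)\ge\rho\qquad\text{for all }w\in[0,n']. \tag{5}$$

The left side is concave in $w$, so it suffices to check $w=0$ and $w=n'$. Always $B'(n')=\omega n'$ and $B(n')=\min\{\eta(n-1),\omega(n-f)\}$. Let $f^*=n\omega/(\alpha+2\omega)$. Then $f^*<n/2$ and $\eta f^*=\omega(n-f^*)=n\kappa$.

*Case 1: $f^*\le\mu_n$.* Take $f=\lceil f^*\rceil-1$ and $\lambda=f+1-f^*$. Since $f+1\le n/2$, we have $B(0)=\eta f$ and $B'(0)=\eta(f+1)$.

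Also $B(n')=\omega(n-f)$. This is clear if $f\ge1$. If $f=0$, it follows from $\eta\ge2\omega$. That inequality holds for $n=2$ because $\alpha\ge\omega$, and for $n\ge3$ because $f^*\le1$. The two endpoint values in (5) are therefore $\eta f^*$ and $\omega(n-f^*)$, and both equal $\rho$.

*Case 2: $f^*>\mu_n$ and $n\ge3$.* Then $n=2k+1$ and $\rho=\eta k$. Take $f=k$ and $\lambda=1$. We have $B(0)=\eta k$. Moreover $B(n')\ge\eta k$, since $\omega(n-k)>\omega(n-f^*)=\eta f^*>\eta k$.

*Case 3: $f^*>\mu_2$ and $n=2$.* Then $\alpha<\omega$. Take $f=0$ and $\lambda=1-\mu_2$. Here $B(0)=0$, $B'(0)=B(1)=\eta$ and $B'(1)=\omega$. The endpoint values are $\eta\mu_2$ and $\omega+\alpha(1-\mu_2)$, and both equal $\rho$.

This proves (5). Averaging the two instances of (4) with weights $\lambda$ and $1-\lambda$ gives

$$\log\operatorname{rank}H\ge m(L\rho-\log D)-O(L+\log T).$$

Since $D=O(L)$, we can fix $L$ so that $(L\rho-\log D)/(L+1)>\rho-\delta$. Lemma 1 then gives (a) for all large $m$.

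For (b), cut where only the leaves are undecided. This cut survives merging into decision rules. All types equal $m$, so $\gamma=1$, $f=0$, and $q_l=n$ for $l<m$. Since $\varphi(0,n)=n\omega$, the same calculation applies once $L$ is large enough.

Finally, the values computed by an approximate reformulation of dimension $d$ form a matrix of rank at most $d+1$ within $1/2$ of $H$. The last part of Lemma 4 changes the estimates above by only $O(\log T)$. □

## 5. Comparison on Benchmark Parameters

Table 1 evaluates (1) at the parameters of the two-agent benchmarks of Dibangoye et al. (2016). These are guarantees that ignore domain structure and clustering. They are not experimental results.

| Domain | Actions | Observations | Action-observation histories | Observation histories | Theorem 2 |
|---|---|---|---|---|---|
| Broadcast channel | 2 | 2 | 16 | 4 | 2.52 |
| Tiger, recycling robots | 3 | 2 | 36 | 4 | 2.72 |
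| Small grid | 5 | 2 | 100 | 4 | 2.90 |
| Box pushing | 4 | 5 | 400 | 25 | 7.75 |
| Mars rovers | 6 | 8 | 2304 | 64 | 14.10 |

Table 1: Asymptotic growth factor of the dimension per step of the horizon.

## 6. Discussion

Our results concern the length of the states and value vectors that a planner stores. They do not bound the number of vectors or search trials, and the problem remains NEXP-complete.

Theorem 3 applies to linear reformulations along a fixed top-down order. Some such condition is needed: a partial policy is itself a shorter sufficient statistic, but values are not linear in it. The theorem does not cover nonlinear compression such as history clustering. We leave open whether orders that mix top-down and bottom-up decisions can beat $\rho$.

## 7. Conclusion

Every Dec-POMDP is equivalent to a deterministic MDP with linear dynamics and a piecewise-linear and convex value function, in dimension $O(|S|T2^{\rho T})$. This is exponentially smaller than the dimension of occupancy states. The exponent $\rho$ is optimal over all top-down planning orders.

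## Appendix A. Proof of Lemma 4

We compare the Frobenius and spectral norms of a matrix of coefficients. This device is standard for submatrices of Hadamard matrices (Kashin & Razborov, 1998) and for approximate rank (Lee & Shraibman, 2009).

### A.1 Fixing the Mixed Blocks

On the path to a leaf in $E^i$, all nodes down to the $k_i$-th marker are decided. All nodes from the next marker onward are undecided. Only the data nodes of block $k_i$ may be mixed.

For each agent with $1\le k_i\le m$, we fix a word in $A^L$ that it plays during the data steps of block $k_i$, whatever it observes. Call these nodes *fixed* and these blocks *special*. There are at most $n$ special blocks.

Let $X_l\subseteq X$ consist of the data that agree with the fixed words of block $l$. Each $x\in\prod_lX_l$ determines one live leaf per agent. Let $\Omega$ be the set of those $x$ whose leaves lie in $E^1\times\dots\times E^n$. For uniform $x\in X^m$, the leaves lie in this product with probability $\gamma$. By averaging, we can choose the fixed words so that every $X_l$ is nonempty and

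$$|\Omega|\ge\gamma\prod_l|X_l|. \tag{6}$$

### A.2 Extracting a Matrix of Coefficients

Draw a random joint policy. Marker nodes get uniform actions in $\{0,1\}$, fixed nodes get their fixed actions, and all other nodes get uniform actions in $A$. All draws are independent.

For $x\in\prod_lX_l$, define $\psi_x(\pi)$ as a product over the nodes $v$ on the $n$ paths of $x$:

- a marker node contributes $\chi(\pi^i(v))$;
- a data node that is not fixed contributes $\sqrt{|A|}$ times the indicator that $\pi^i(v)$ is the action given by $x$.

The observation probabilities are constant on $X$. So the expected reward of the last step under $\pi$ is

$$c_0\sum_{x\in\prod_lX_l}g(x)\psi_x(\pi),\qquad g(x)=\prod_lg(x_l), \tag{7}$$

for a constant $c_0>0$. Earlier rewards do not depend on the actions at leaves.

For $x\in\Omega$, write $\psi_x=U_xW_x$, where $U_x$ collects the factors of decided nodes and $W_x$ those of undecided nodes.

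- $U_x$ is determined by the *row label* of $x$. For each agent $i$, this label contains its letters in the blocks $l<k_i$.
- $W_x$ is determined by the *column label* of $x$. For each agent with $k_i\le m$, this label contains all its observations, and its actions in the blocks $l>k_i$.

Together, the two labels determine $x$.

The functions $U$ belonging to distinct row labels are orthonormal. Each has norm 1. If two labels differ in an observation, then the deepest marker nodes of some agent differ. A mean-zero factor $\chi$ then occurs in only one of the two functions. Otherwise the labels differ in an action at a common node, and the two indicators conflict. The same argument applies to the functions $W$, and to the functions $\psi_x$.

Let $\Psi=c_0\sum_{x\in\Omega}g(x)\psi_x$. Any product $U_xW_{x'}$ with $x,x'\in\Omega$ involves exactly one leaf per agent, through a factor $\chi$, and that leaf lies in $E^i$. This product is therefore orthogonal to the earlier rewards and to every term of (7) outside $\Omega$. Hence it is orthogonal to $V-\Psi$.

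Define $N$ as the matrix of the numbers $\mathbb E[VUW]/c_0$, indexed by the row and column labels of elements of $\Omega$. It has entry $g(x)$ at the labels of each $x\in\Omega$, and zeros elsewhere. It is obtained from $H$ by multiplying by matrices on the left and on the right. Thus

$$\operatorname{rank}H\ge\operatorname{rank}N\ge\frac{\|N\|_F^2}{\|N\|^2}=\frac{|\Omega|}{\|N\|^2}. \tag{8}$$

### A.3 Bounding the Spectral Norm

Let $N_l$ be indexed by the parts of the labels that lie in block $l$. It has entry $g(x_l)$ at the labels of each $x_l\in X_l$, and zeros elsewhere.

The leaf of each agent is determined by the row label alone or by the column label alone. So membership in $\Omega$ is a condition on rows together with a condition on columns. It follows that $N$ is a submatrix of $N_1\otimes\dots\otimes N_m$, and $\|N\|\le\prod_l\|N_l\|$.

For a special block, we use $\|N_l\|^2\le\|N_l\|_F^2=|X_l|$.

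For any other block, $X_l=X$. Its row and column letters are those of (F1) and (F2), with $q=q_l$. The observations of the second group occur in both labels, so $N_l$ is block diagonal and its diagonal blocks are slices. By (F1) and (F2), each row and each column has at most $|X|2^{-L\varphi(f,q_l)}$ nonzero entries. Lemma 3 gives

$$\|N_l\|^2\le D|X|\,2^{-L\varphi(f,q_l)}.$$

Combining these bounds with (6), we obtain

$$\frac{|\Omega|}{\|N\|^2}\ge\gamma D^{-m}\prod_{l\text{ not special}}2^{L\varphi(f,q_l)}.$$

There are at most $n$ special blocks and $\varphi\le n\eta$. So (8) yields (4).

### A.4 Approximate Values

With the coded kernel, each policy produces a single trajectory. Hence (7) takes values $\pm1$, and $\Psi$ takes values in $\{0,\pm1\}$. Orthonormality gives $c_0^2\prod_l|X_l|=1$. By (6),

$$\mathbb E|\Psi|=\mathbb E[\Psi^2]=\mathbb E[V\Psi]=c_0^2|\Omega|\ge\gamma.$$

Let $\tilde H$ be within $1/2$ of $H$ in each entry. Then $\mathbb E[\tilde H\Psi]\ge c_0^2|\Omega|/2$.

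View $\tilde H$ and $\Psi$ as kernels of operators between the $L^2$ spaces of decided and undecided assignments. The operator $\Psi$ has norm $c_0\|N\|$. The entries of $\tilde H$ are at most $T+1/2$ in absolute value, so its trace norm is at most $(T+1/2)\sqrt{\operatorname{rank}\tilde H}$. The product of these two norms bounds $\mathbb E[\tilde H\Psi]$. Therefore

$$\operatorname{rank}\tilde H\ge\frac{c_0^2|\Omega|}{(2T+1)^2}\cdot\frac{|\Omega|}{\|N\|^2}\ge\frac{\gamma}{(2T+1)^2}\cdot\frac{|\Omega|}{\|N\|^2}.$$

The bound of Section A.3 completes the proof. □
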